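# Optimal Convergence Rate of the Ensemble Nyström Method

Claude

*Autonomous unpublished manuscript*

## Abstract

The ensemble Nyström method averages $p$ rank-$k$ approximations of an $n\times n$ kernel matrix, each built from $l$ uniformly sampled columns. For matrices with bounded diagonal, Kumar, Mohri and Talwalkar showed that its Frobenius error exceeds the best rank-$k$ error by $O(n(k/l)^{1/4})$. Later work reached $O(n/\sqrt l)$ for a single approximation, assuming a large eigengap. We prove the bound $O(n\sqrt k/l)$ for the ensemble, with no assumption on the spectrum or the coherence. It holds in expectation for every $p\ge2$, and with probability $1-\delta$ once $p$ exceeds a constant multiple of $\log(2/\delta)$. Lower bounds show that this rate is optimal for every $p$, that a single approximation cannot beat $n/\sqrt l$, and that the exponent of $l$ in the known spectral bound cannot be improved.

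**Keywords:** Nyström method, ensemble methods, low-rank approximation, fast rates

## 1. Introduction

Kernel matrices are often too large to store or decompose. The Nyström method replaces such a matrix $K$ by a low-rank matrix computed from a few of its columns (Williams and Seeger, 2000). Kumar et al. (2012) proposed to compute $p$ such approximations, called *experts*, from disjoint samples and to average them. Their main result (Theorem 3) gives, for uniform weights and fixed confidence,

$$\|K-\widetilde K^{ens}\|_F\le\|K-K_k\|_F+O\big(nK_{\max}(k/l)^{1/4}\big),$$

where $K_{\max}=\max_iK_{ii}$. It also gives a spectral bound with additive term $O(nK_{\max}/\sqrt l)$. Increasing $p$ only shrinks a deviation term in these bounds, so their order in $l$ is the same for the ensemble as for one expert.

In this work, we show that averaging changes the order. For the same algorithm and the same sampling scheme, Theorem 7 gives

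$$\|K-\widetilde K^{ens}\|_F\le\|K-K_k\|_F+O\big(nK_{\max}\sqrt k/l\big).$$

Two experts suffice in expectation, and $O(\log(2/\delta))$ experts suffice with probability $1-\delta$. An additive error $\varepsilon nK_{\max}$ thus takes $O(k+\sqrt k/\varepsilon)$ columns per expert, instead of $O(k/\varepsilon^4)$.

The gain comes from disagreement. An expert loses order $l^{-1/2}$ when it chooses wrongly among eigenvalues close to the $k$th. In that situation the other experts are likely to choose differently, and the resulting decrease in the error of the average covers the loss.

We then prove matching lower bounds. They also show that the spectral norm admits no better exponent, which is why our upper bounds concern the Frobenius norm.

Section 2 fixes notation and reviews earlier work. Section 3 proves the upper bounds, and Section 4 the lower bounds.

## 2. Preliminaries

For a matrix $X$, let $\sigma_1(X)\ge\sigma_2(X)\ge\dots$ be its singular values, padded with zeros. We write $\|X\|_2$ and $\|X\|_F$ for the spectral and Frobenius norms, $\|X\|_{(k)}^2=\sum_{i\le k}\sigma_i(X)^2$, and $\langle X,X'\rangle=\operatorname{tr}(X^\top X')$. The positive part of a symmetric matrix or a number is $X_+$. All projectors are orthogonal. In the proofs, $\lesssim$ and $O(\cdot)$ hide only absolute constants.

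Let $K\in\mathbb R^{n\times n}$ be symmetric positive semidefinite (SPSD), with eigenvalues $\sigma_i=\sigma_i(K)$. Let $P$ project onto $k$ leading eigenvectors, and set

$$Q=I-P,\qquad K_k=KP,\qquad \tau=\|K-K_k\|_F,\qquad h=nK_{\max}/l.$$

### 2.1 Nyström Method

Given a set $S$ of $l\ge k$ indices, let $C$ contain the corresponding columns of $K$ and let $W$ be the corresponding principal submatrix. The rank-$k$ Nyström approximation is $\widetilde K=CW_k^+C^\top$, where $W_k$ is a best rank-$k$ approximation of $W$. Ties are broken by any fixed rule.

For the ensemble, $pl\le n$ indices are drawn uniformly without replacement and split into consecutive groups $S_1,\dots,S_p$ of size $l$. These define experts $\widetilde K_r$, and $\widetilde K^{ens}=\sum_r\mu_r\widetilde K_r$. The weights are nonnegative, sum to one and are fixed before sampling. The largest is $\mu_{\max}$.

Set $x_i=\sqrt{n/l}\,K^{1/2}e_i$, so that $\|x_i\|^2\le h$, and define

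$$\widehat K=\sum_{i\in S}x_ix_i^\top,\qquad\Delta=\widehat K-K,\qquad\mathcal E(\Pi)=K^{1/2}(I-\Pi)K^{1/2}.$$

Then $\mathbb E\Delta=0$. If $\operatorname{rank}W\ge k$, the SVD of the matrix $(x_i)_{i\in S}$ shows that $K-\widetilde K=\mathcal E(\widehat P)$, where $\widehat P$ projects onto $k$ leading eigenvectors of $\widehat K$. We write $\widehat Q=I-\widehat P$.

### 2.2 Related Work

The exponent $1/4$ goes back to Drineas and Mahoney (2005). Mahdavi et al. (2012) and Jin et al. (2013) raised it to $1/2$ under a large eigengap. For the excess over $\tau$, that exponent also follows without a gap from the elementary estimate

$$\|\widehat QK\widehat Q\|_F\le\|\widehat Q\widehat K\widehat Q\|_F+\|\Delta\|_F\le\tau+2\|\Delta\|_F,$$

because $\mathbb E\|\Delta\|_F\le nK_{\max}/\sqrt l$. We therefore regard $nK_{\max}/\sqrt l$ as the rate to beat, and we know of no faster general bound for the ensemble. Wang and Zhang (2013) proved relative-error lower bounds for ensembles using block-diagonal matrices, as we do in Section 4.

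More is known about the untruncated matrix $CW^+C^\top$ (Gittens and Mahoney, 2016; Musco and Musco, 2017; Bhattacharjee et al., 2026). Up to logarithms, its spectral error is $O(h)$, which implies a Frobenius excess of $O(h\sqrt k)$. That matrix has rank up to $l$, and Theorem 8(b) shows that its guarantee fails for a rank-$k$ expert.

In principal component analysis, Reiß and Wahl (2020) obtain slow rates without a gap and fast rates with one. Identity (5) below is a form of the excess-risk identity they use. Fan et al. (2019) average empirical projectors under a gap condition. The principle that convex combinations attain fast rates where selection cannot comes from aggregation theory (Audibert, 2007; Lecué and Mendelson, 2009). Those procedures fit the combination to data, whereas our weights are fixed. We also use the decomposition of ensemble error into average error minus disagreement (Krogh and Vedelsby, 1995).

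## 3. Theoretical Analysis

We need three facts about sampling without replacement. The first combines Theorem 4 of Hoeffding (1963) with the Talagrand-type inequality of Tolstikhin et al. (2014).

**Theorem 1** *Let $i_1,\dots,i_l$ and $j_1,\dots,j_l$ be uniform samples from a finite set, without and with replacement respectively.*

*(a) For real $f$ and convex $\phi$, $\ \mathbb E\phi(\sum_af(i_a))\le\mathbb E\phi(\sum_af(j_a))$.*

*(b) Let $\mathcal F$ be a class of mean-zero functions with $|f|\le b$ and $l\operatorname{Var}f\le v$. With probability at least $1-e^{-u}$,*

$$\sup_{f\in\mathcal F}\sum_af(i_a)\le2\,\mathbb E\sup_{f\in\mathcal F}\sum_af(j_a)+\sqrt{2vu}+\tfrac43bu.$$

The second handles the dependence between experts. It is the block form of an inequality of Carlen et al. (2006); see Barthe et al. (2011). We recall their argument.

**Lemma 2** *For positive functions $f_r$, $\ \mathbb E\prod_rf_r(S_r)\le\prod_r(\mathbb Ef_r(S_r)^2)^{1/2}$.*

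**Proof** Realize the $S_r$ as images of fixed disjoint sets under a uniform permutation $\pi$. Let $\mathcal LF(\pi)=\sum_t(F(\pi t)-F(\pi))$, summed over transpositions $t$. The sets $\{\pi t\}$ and $\{t\pi\}$ coincide, so $F_r=e^{\theta\mathcal L}f_r^2$ remains a function of $S_r$. Let $\Phi=\prod_rF_r^{1/2}$. Passing from $\pi$ to $\pi t$ changes at most two of the $S_r$, so the AM–GM inequality gives

$$\tfrac12\sum_r\big(F_r(\pi t)/F_r(\pi)-1\big)\ge\Phi(\pi t)/\Phi(\pi)-1.$$

Thus $\partial_\theta\Phi\ge\mathcal L\Phi$, and $\mathbb E\Phi$ is nondecreasing. Compare $\theta=0$ with $\theta\to\infty$. ■

The third is a standard fourth-moment estimate.

**Lemma 3** *Let $U$ be the sum of $l$ values drawn without replacement from a mean-zero population of at least $2l$ values in $[-b,b]$. Then $\Pr[U\le b]\ge1/64$.*

**Proof** Let $v$ be $l$ times the population variance, so that $v/2\le\mathbb EU^2\le v$. If $v\le b^2$, apply Cantelli's inequality. Otherwise Theorem 1(a) gives $\mathbb EU^4\le3v^2+vb^2\le16(\mathbb EU^2)^2$. The inequalities of Hölder and Cauchy–Schwarz then give

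$$\tfrac14(\mathbb EU^2)^{1/2}\le\mathbb E|U|=2\,\mathbb E(-U)_+\le2(\mathbb EU^2\cdot\Pr[U<0])^{1/2}.\qquad■$$

In the rest of this section $n\ge2l$. We may assume that $K$ is positive definite. Indeed, replace $K$ by $K+\eta I$ and keep the same eigenvectors of each $W$. Since $Wv=0$ implies $Cv=0$, every expert converges to the original one as $\eta\downarrow0$. The sample space is finite, so our bounds pass to the limit. After rescaling, we assume

$$\sigma_{k+1}=1,\quad\text{and hence}\quad\tau\ge1.$$

We measure perturbations by

$$\nu(X)^2=\max\Big\{\sum_{i\le k}z_i\sigma_i(X)^2:\ z\in[0,1]^k,\ \|z\|\le\tau\Big\}.$$

By von Neumann's trace inequality, $\nu(X)$ is the maximum of $\|M^{1/2}X\|_F$ over $0\preceq M\preceq I$ with rank at most $k$ and $\|M\|_F\le\tau$. It is therefore a unitarily invariant norm. With $m=\min(k,\lfloor4\tau^2\rfloor)$, the definition gives

$$\nu(X)\le\|X\|_{(k)},\qquad\nu(X)^2\le\min(\tau,\sqrt k)\Big(\sum_{i\le k}\sigma_i(X)^4\Big)^{1/2},\qquad\|X\|_{(2m)}\le2\nu(X).\tag{1}$$

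For the last inequality, take $z_i=1/2$ for $i\le m$. Moreover,

$$\langle M,XX^\top\rangle\le a\,\nu(X)^2\quad\text{if }\operatorname{rank}X\le k,\ \ 0\preceq M\preceq aI,\ \ \|M\|_F\le a\tau.\tag{2}$$

### 3.1 Sampling Error

Let $Y_t=(K+tI)^{-1/2}\Delta(K+tI)^{-1/2}$ and $Y=Y_1$. The following decomposition lets us avoid logarithmic factors.

**Lemma 4** *Suppose the $l$ indices are drawn with replacement. Let $t\ge h$ and $b=h/t$. Then $Y_t=Y^{(1)}+Y^{(2)}+Y^{(3)}$, with symmetric terms satisfying*

$$\mathbb E\operatorname{tr}(Y^{(1)})^6\lesssim kb^3,\qquad\mathbb E\operatorname{tr}(Y^{(2)})^4\lesssim b^2\tau^2/t^2,\qquad\|Y^{(3)}\|_2\le4b.$$

**Proof** Let $y_a$ be the $a$th sampled vector multiplied by $(K+tI)^{-1/2}$. Then $\|y_a\|^2\le b\le1$ and $l\,\mathbb Ey_ay_a^\top=K(K+tI)^{-1}\preceq I$. Write $v_a=Py_a$ and $q_a=Qy_a$.

Take $Y^{(1)}=Y_t-QY_tQ=\sum_a(M_a-\mathbb EM_a)$, where

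$$M_a=y_ay_a^\top-q_aq_a^\top=v_ay_a^\top+q_av_a^\top.$$

We have $\|M_a\|_2\le b$, $\ M_a^2\preceq2b(v_av_a^\top+q_aq_a^\top)$ and $\operatorname{tr}M_a^2\le4b\|v_a\|^2$. So $V=l\,\mathbb EM_1^2$ satisfies $V\preceq2bI$ and $\operatorname{tr}V\le4bk$.

Independent symmetric matrices $A_a$ satisfy $\mathbb E\operatorname{tr}e^{\sum A_a}\le\operatorname{tr}\exp(\sum\log\mathbb Ee^{A_a})$ (Tropp, 2012, Lemma 3.4). Since $e^x\le1+x+x^2$ on $[-1,1]$, we obtain for $\theta=1/(2\sqrt b)$

$$\mathbb E\operatorname{tr}(\cosh(\theta Y^{(1)})-I)\le\operatorname{tr}(e^{\theta^2V}-I)\le2k.$$

The first bound follows from $x^6\le720(\cosh x-1)$.

Next let $\Gamma=l\,\mathbb Eq_1q_1^\top$, so that $\|\Gamma\|_F\le\tau/t$. Write $Y'=QY_tQ=\sum_aX_a$, with $X_a=q_aq_a^\top-\Gamma/l$, and let $\Omega=\sum_{a\ne a'}X_aX_{a'}$. Independence and $l\,\mathbb EX_1^2\preceq b\Gamma$ give

$$\mathbb E\|\Omega\|_F^2\le2l^2\operatorname{tr}(\mathbb EX_1^2)^2\le2b^2\|\Gamma\|_F^2.$$

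Summing $X_a^2\preceq2b(q_aq_a^\top+\Gamma/l)$ gives $Y'^2-2bY'\preceq4b\Gamma+\Omega$. Let $Y^{(2)}$ be the spectral part of $Y'$ with eigenvalues $|y|>4b$, and let $Y^{(3)}$ be the rest. Those eigenvalues satisfy $y^2-2by\ge y^2/2$. Hence $\operatorname{tr}(Y^{(2)})^4\le4\|4b\Gamma+\Omega\|_F^2$, and we take expectations. ■

Call a sample *$\epsilon$-regular* if $\nu(Y)\le\epsilon$ and

$$|\langle\Delta,T\rangle|\le\tfrac12\langle K,T\rangle+\epsilon\|T\|_F\quad\text{for all SPSD }T\text{ of rank at most }k.\tag{3}$$

**Lemma 5** *There is an absolute constant $c_1$ with the following property. For $u\ge0$, let $\xi=h(\sqrt k+u)$ and $\epsilon^2=c_1(\tau\xi+\xi^2)$. A uniform sample without replacement is $\epsilon$-regular with probability at least $1-2e^{-u}$.*

**Proof** Expectations in this proof refer to sampling with replacement. Let $\epsilon_0^2=\tau h\sqrt k+h^2k$.

*Condition (3).* Let $J_\pm=(\pm\Delta-K/8)_+$. By Sylvester's law of inertia, $J_\pm$ has as many eigenvalues above $t/8$ as $\pm Y_t$ has above $1/8$. For $t\ge64h$, this is at most the total number of singular values of $Y^{(1)}$ and $Y^{(2)}$ above $1/32$. By Lemma 4, its mean is $O(kh^3/t^3+\tau^2h^2/t^4)$. Integrating the counts gives

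$$\mathbb E\|J_\pm\|_{(k)}^2\lesssim kh^2+\int_h^\infty\frac{kh^3}{t^2}\,dt+\int_0^\infty t\min\Big(k,\frac{\tau^2h^2}{t^4}\Big)dt\lesssim\epsilon_0^2.$$

Let $\mathcal T$ consist of the SPSD matrices of rank at most $k$ with $\|T\|_F\le1$ and $\langle K,T\rangle\le\rho$. Then $\mathbb E\sup_{\mathcal T}|\langle\Delta,T\rangle|\le\rho/8+O(\epsilon_0)$. The summands $x_i^\top Tx_i$ lie in $[0,h]$ and have total variance at most $h\rho$. By Theorem 1(b), with probability at least $1-e^{-u}$,

$$\sup_{\mathcal T}|\langle\Delta,T\rangle|\le\rho/4+O(\epsilon_0+\sqrt{h\rho u}+hu)\le\rho/2,$$

provided $\rho$ is a large constant multiple of $\epsilon_0+hu$. Applying this to $T/\max(\|T\|_F,\langle K,T\rangle/\rho)$ gives (3).

*The bound on $\nu(Y)$.* Take $t=\max(1,h)$. Since $K+tI\preceq t(K+I)$, we have $\nu(Y)\le t\,\nu(Y_t)$. Lemma 4, (1) and Hölder's inequality give

$$\mathbb E\nu(Y)^2\lesssim\min(\tau,\sqrt k)\,h\,(t\sqrt k+\tau)\lesssim\epsilon_0^2.$$

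Write $\nu(Y)=\sup_T\langle Y,T\rangle$ over the dual unit ball, which lies inside the Frobenius unit ball. With $y_i=(K+I)^{-1/2}x_i$, the summands $y_i^\top Ty_i$ are bounded by $h$. Their total variance is at most $hl\,\mathbb E\|Ty_i\|^2\le h$. Theorem 1(b) gives $\nu(Y)\lesssim\epsilon_0+\sqrt{hu}+hu$ with probability at least $1-e^{-u}$. This suffices because $\tau\ge1$. ■

### 3.2 Standard Nyström Method

We next show that, up to a small error, an expert can only choose wrongly within a narrow spectral window. Fix $w=2^{-16}$. Let $H$, $G$ and $L$ be the spectral projectors of $K$ for $(1+w,\infty)$, $[1-w,1+w]$ and $(0,1-w)$.

Call a rank-$k$ projector $\Pi$ *admissible* if $H\preceq\Pi\preceq H+G$. In particular, $P$ is admissible. The rank of $H+G-\Pi$ is the number of $i>k$ with $\sigma_i\ge1-w$, which is at most $4\tau^2$. So the difference of two admissible projectors is supported on the range of $G$, and

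$$\operatorname{rank}(\Pi-\Pi')\le2m,\qquad\|\Pi-\Pi'\|_2\le1,\qquad\|\Pi-\Pi'\|_F^2\le8\tau^2.\tag{4}$$

The matrix $D=\Pi-P$ satisfies $\operatorname{tr}D=0$, $PD^2P=-PDP$ and $QD^2Q=QDQ$. Thus, for increasing $f$,

$$-\langle f(K),D\rangle=\operatorname{tr}\big(|f(K)-f(1)I|\,D^2\big).\tag{5}$$

Define $g(\Pi)=\operatorname{tr}(|K-I|D^2)$ and $R=(K+I)^{-1}$. Taking $f(x)=x^2$ and $f(x)=-1/(1+x)$ gives, for admissible $\Pi$,

$$\|\mathcal E(\Pi)\|_F^2\le\operatorname{tr}(K^2(I-\Pi))\le\tau^2+3g(\Pi),\qquad g(\Pi)\le5\langle R,D\rangle.\tag{6}$$

Since $g(\Pi)\le8w\tau^2$, we also have $\|\mathcal E(\Pi)\|_F\le2\tau$.

**Lemma 6** *Let the sample be $\epsilon$-regular, and let $\beta=\min(\epsilon^2,\epsilon\tau)$. There is an admissible $\Pi$ such that $F=\mathcal E(\widehat P)-\mathcal E(\Pi)$ satisfies:*

*(a) $\|F\|_F\lesssim\epsilon$;*

*(b) $\langle\mathcal E(\Pi'),F\rangle\lesssim\beta$ for every admissible $\Pi'$;*

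*(c) $g(\Pi)\le5\langle\Delta,R(\Pi-P)R\rangle+O(\beta)$.*

**Proof** *Step 1: a coarse bound.* Let $a_i=\sigma_i(\widehat QK\widehat Q)$, which are the eigenvalues of $\mathcal E(\widehat P)$. Let $z_1\ge\dots\ge z_k\ge0$. Apply (3) twice, to matrices with eigenvalues $z_i$ on the leading eigenvectors of $\widehat QK\widehat Q$ and of $Q\widehat KQ$. With the interlacing inequality $\sigma_{k+i}(\widehat K)\le\sigma_i(Q\widehat KQ)$, this gives

$$\sum_iz_ia_i\le2\sum_iz_i\sigma_{k+i}(\widehat K)+2\epsilon\|z\|\le3\sum_iz_i\sigma_{k+i}+4\epsilon\|z\|.$$

Choose first $z_i=a_i$, using $a_i\le\sigma_i$ for $i>k$, and then $z_i=(a_i-3)_+$. We obtain

$$\|\mathcal E(\widehat P)\|_F\le4(\tau+\epsilon),\qquad\sum_{i\le k}(a_i-3)_+^2\le16\epsilon^2.\tag{7}$$

If $\epsilon\ge\tau$, the lemma follows with $\Pi=P$. From now on $\epsilon<\tau$, so $\beta=\epsilon^2$.

*Step 2: resolvents.* Let $\widehat R=(\widehat K+I)^{-1}$ and $Z=(I+Y)^{-1}-I$, so that $\widehat R-R=R^{1/2}ZR^{1/2}$. Let $\zeta_1\ge\zeta_2\ge\dots>-1$ be the eigenvalues of $Z$. Then $\widehat R^{1/2}(K+I)\widehat R^{1/2}$ has eigenvalues $1+\zeta_i$. Let $T$ have eigenvalues $z_i$ on its $k$ leading eigenvectors. Applying (3) to $\widehat R^{1/2}T\widehat R^{1/2}$ gives

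$$\sum_iz_i(1+\zeta_i)\le2\sum_iz_i+2\epsilon\|z\|,\qquad\text{and hence}\qquad\sum_{i\le k}(\zeta_i-1)_+^2\le4\epsilon^2.$$

So the part of $Z$ with eigenvalues above $3$ has $\nu$-norm at most $3\epsilon$. Every other eigenvalue satisfies $|\zeta|=|y|(1+\zeta)\le4|y|$, where $y$ is the corresponding eigenvalue of $Y$. Therefore $\nu(Z)\le7\epsilon$.

*Step 3: errors outside the window.* Let $A=K^{1/2}H\widehat Q$ and $B=L\widehat P$, both of rank at most $k$. We claim that

$$\nu(A)+\nu(B)\lesssim\epsilon,\qquad\|AA^\top\|_F+\|BB^\top\|_F\lesssim\epsilon.\tag{8}$$

We follow the Sylvester-equation argument of Davis and Kahan (1970), after removing outlying eigenvalues. Let $\widehat Q_1$ be the spectral part of $\widehat Q$ on which $\widehat R<\frac12-\frac w{10}$. Let $\widehat P_1$ be the part of $\widehat P$ on which $\widehat R>\frac12+\frac w{10}$. Write $\widehat Q_0$ and $\widehat P_0$ for the remaining parts.

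The $(k+1)$st smallest eigenvalue of $R$ is $\frac12$. By Weyl's inequalities, the ranks of $\widehat Q_1$ and $\widehat P_1$ are each at most the number of singular values of $Z$ above $w/10$. Thus $\nu(\widehat Q_1),\nu(\widehat P_1)\le10\nu(Z)/w$. Since $\sigma_i(A\widehat Q_1)^2\le\sigma_i(A)^2\le a_i\le4+(a_i-3)_+^2$, (7) yields

$$\nu(A\widehat Q_1)^2\le4\nu(\widehat Q_1)^2+16\epsilon^2\lesssim\epsilon^2.$$

The matrix $X=R^{-1/2}H\widehat Q_0$ satisfies $X\widehat R-RX=HZR^{1/2}\widehat Q_0$. Also $\nu(X\widehat R)\ge(\frac12-\frac w{10})\nu(X)$ and $\nu(RX)\le(\frac12-\frac w5)\nu(X)$. Hence $\nu(A\widehat Q_0)\le\nu(X)\le10\nu(Z)/w$.

Similarly, $X=L\widehat P_0$ satisfies $RX-X\widehat R=L(R-\widehat R)\widehat P_0$, and $R\ge\frac12+\frac w5$ on the range of $L$. Hence $\nu(L\widehat P_0)\le10\nu(Z)/w$. This proves the first half of (8).

For $X\in\{A,B\}$, let $v_i=\min(\sigma_i(X)^2,1)$, $i\le k$. Using $z=v\min(1,\tau/\|v\|)$ in the definition of $\nu$ gives $\min(\|v\|^2,\tau\|v\|)\lesssim\epsilon^2$. As $\epsilon<\tau$, we get $\|v\|\lesssim\epsilon$. For $B$ we have $\sigma_i(B)^2=v_i$. For $A$ we have $\sigma_i(A)^2\le3v_i+(a_i-3)_+$. Together with (7), this proves (8).

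*Step 4: choice of $\Pi$.* Let $d=k-\operatorname{rank}H$ and $M=G\widehat PG$. Let $\Pi_G\preceq G$ project onto $d$ leading eigenvectors of $M$, and set $\Pi=H+\Pi_G$. The matrix $N=\Pi_G-M$ is the difference of the SPSD matrices $N_+=\Pi_G(I-M)$ and $N_-=(G-\Pi_G)M$.

The matrices $M$ and $\widehat PG\widehat P$ have the same eigenvalues. The sum $\widehat PG\widehat P+B^\top B=\widehat P-\widehat PH\widehat P$ has $d$ eigenvalues equal to one, followed by the values $\sigma_i(H\widehat Q)^2$. Weyl's inequalities give $\sigma_{d+i}(M)\le\sigma_i(H\widehat Q)^2$ and, for $i\le d$, $\ \sigma_{d+1-i}(M)\ge1-\sigma_i(B)^2$. Hence

$$\sigma_i(N_-)\le\sigma_i(A)^2,\qquad\sigma_i(N_+)\le\sigma_i(B)^2.\tag{9}$$

*Step 5: claims (a) and (b).* Up to transposition, the following blocks cover $F=K^{1/2}(\Pi-\widehat P)K^{1/2}$:

$$HFH=AA^\top,\qquad GFG=K^{1/2}NK^{1/2},$$

$$HF(I-H)=A\widehat QK^{1/2}(I-H),\qquad LF(I-H)=-K^{1/2}BK^{1/2}(I-H).$$

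The first two have Frobenius norm $O(\epsilon)$ by (8) and (9). The squared norm of the third is $\langle\widehat QK(I-H)\widehat Q,A^\top A\rangle$, which is at most $8\nu(A)^2$ by (2) and (7). The squared norm of the fourth is at most $2\langle KL,BB^\top\rangle\le2\nu(B)^2$. This proves (a).

For (b), let $T=K(H+G-\Pi')K$, an SPSD matrix with $\|T\|_2\le4$ and rank at most $4\tau^2$. By (9), (1) and (8),

$$\langle\mathcal E(\Pi'),F\rangle=-\langle K^2L,\widehat P\rangle+\langle T,N\rangle\le\langle T,N_+\rangle\le4\|B\|_{(m)}^2\lesssim\epsilon^2.$$

*Step 6: claim (c).* Let $U\preceq G$ project onto the range of $D=\Pi-P$. Since $D^2$ commutes with $\Pi$ and $P$, so does $U$. Hence $-U(I-\Pi)\preceq D\preceq U\Pi$.

If $\alpha$ is the $k$th smallest eigenvalue of $\widehat R$, then $\widehat R-\alpha I=T_1-T_2$ with $0\preceq T_1\preceq\widehat Q$ and $0\preceq T_2\preceq\widehat P$. Using $\operatorname{tr}D=0$, (4) and (9),

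$$\langle\widehat R,D\rangle\le\langle\widehat Q,U\Pi\rangle+\langle\widehat P,U(I-\Pi)\rangle=\langle N_++N_-,U\rangle\le\|A\|_{(2m)}^2+\|B\|_{(2m)}^2\lesssim\epsilon^2.$$

Since $Z=-Y-YZ$,

$$\langle R,D\rangle=\langle\widehat R,D\rangle+\langle\Delta,RDR\rangle+\langle YZ,R^{1/2}DR^{1/2}\rangle.$$

By (4) and (1), the last term is at most $\sum_{i\le2m}\sigma_i(Y)\sigma_i(Z)\le4\nu(Y)\nu(Z)\lesssim\epsilon^2$. Now apply (6). ■

### 3.3 Ensemble Nyström Method

We can now prove the main result.

**Theorem 7** *There is an absolute constant $c$ such that the following holds. Let $K$ be any $n\times n$ SPSD matrix, let $1\le k\le l$ and $pl\le n$, and let the weights satisfy $\mu_{\max}\le1/2$. Then*

$$\big(\mathbb E\|K-\widetilde K^{ens}\|_F^2\big)^{1/2}\le\|K-K_k\|_F+c\,nK_{\max}\frac{\sqrt k}{l}.\tag{10}$$

*Let $\delta\in(0,1)$ and $\gamma=\mu_{\max}\log(2p/\delta)$. If $\gamma\le2^{-10}$, then with probability at least $1-\delta$,*

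$$\|K-\widetilde K^{ens}\|_F\le\|K-K_k\|_F+c\,nK_{\max}\frac{\sqrt k}{l}.\tag{11}$$

*For any value of $\gamma$, with probability at least $1-\delta$,*

$$\|K-\widetilde K^{ens}\|_F\le\|K-K_k\|_F+c\,nK_{\max}\Big(\frac{\sqrt k+\gamma}{l}+\sqrt{\frac{\gamma}{kl}}\Big).\tag{12}$$

**Proof** Let $u_r$ be the least $u\ge0$ for which $S_r$ has the regularity stated in Lemma 5, so that $\Pr[u_r>u]\le2e^{-u}$. Let $\xi_r,\epsilon_r,\beta_r,\Pi_r,F_r$ be the corresponding objects from Lemmas 5 and 6, chosen as functions of $S_r$. Considering $\xi_r\le\tau$ and $\xi_r>\tau$ separately shows that $\beta_r\lesssim\tau\xi_r$. Write

$$D_r=\Pi_r-P,\qquad g_r=g(\Pi_r),\qquad d_{rs}=\|\Pi_r-\Pi_s\|_F,\qquad\bar\xi=\sum_r\mu_r\xi_r.$$

*The gain from disagreement.* Lemma 6(a) and Jensen's inequality give $\|\sum_r\mu_rF_r\|_F\lesssim(\tau\bar\xi)^{1/2}+\bar\xi$. With Lemma 6(b) for the cross term,

$$\|K-\widetilde K^{ens}\|_F^2\le\Big\|\sum_r\mu_r\mathcal E(\Pi_r)\Big\|_F^2+O(\tau\bar\xi+\bar\xi^2).$$

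The first term on the right equals

$$\sum_r\mu_r\|\mathcal E(\Pi_r)\|_F^2-\tfrac12\sum_{r,s}\mu_r\mu_s\|\mathcal E(\Pi_r)-\mathcal E(\Pi_s)\|_F^2.$$

Since $\Pi_r-\Pi_s$ is supported on the window, $\|\mathcal E(\Pi_r)-\mathcal E(\Pi_s)\|_F\ge d_{rs}/2$. By (6),

$$\|K-\widetilde K^{ens}\|_F^2\le\tau^2+\sum_r\mu_r\Big(3g_r-\frac18\sum_s\mu_sd_{rs}^2\Big)+O(\tau\bar\xi+\bar\xi^2).\tag{13}$$

*Testing one expert on another sample.* Let $s\ne r$. The triangle inequality for $\sqrt{g_r}=\||K-I|^{1/2}D_r\|_F$ gives $g_r\le2g_s+2wd_{rs}^2$. By (1) and (4), $\langle\Delta_s,R(D_s-D_r)R\rangle\le2\epsilon_sd_{rs}$. Since $d_{rs}\lesssim\tau$, we also have $20\epsilon_sd_{rs}\le wd_{rs}^2+O(\beta_s)$. Combining these with Lemma 6(c) for expert $s$ gives

$$g_r\le10\,\lambda_{rs}+3wd_{rs}^2+O(\tau\xi_r+\tau\xi_s),\qquad\lambda_{rs}=\langle\Delta_s,T_r\rangle,\tag{14}$$

where $T_r=RD_rR$.

If $\langle\Delta_r,RD_rR\rangle<0$, we redefine $T_r=0$. Inequality (14) still holds, because Lemma 6(c) then gives $g_r\lesssim\tau\xi_r$. Given $S_r$, the set $S_s$ is uniform in its complement, so

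$$\mathbb E[\lambda_{rs}\mid S_r]=-\frac{l}{n-l}\langle\Delta_r,T_r\rangle\le0.\tag{15}$$

For each $r$, let $I_r$ be any set of other experts, possibly random, with total weight $\mu(I_r)\ge2^{-9}$. Let $\bar\lambda_r=\sum_{s\in I_r}\mu_s\lambda_{rs}/\mu(I_r)$. Average (14) over $I_r$ with these weights and substitute in (13). Since $9w\cdot2^9\le1/8$, the terms $d_{rs}^2$ are absorbed, leaving

$$\|K-\widetilde K^{ens}\|_F^2\le\tau^2+30\sum_r\mu_r\bar\lambda_r+O(\tau\bar\xi+\bar\xi^2).\tag{16}$$

*Proof of (10).* Take $I_r=\{s:s\ne r\}$, which has weight at least $1/2$. Then $\mathbb E\bar\lambda_r\le0$ by (15), and $\mathbb E\bar\xi^2\lesssim h^2k$. So the right side of (16) has mean at most $(\tau+ch\sqrt k)^2$.

*Concentration of $\bar\xi$.* We have $\mathbb Ee^{u_r/2}\le3$. Lemma 2 and Jensen's inequality give

$$\mathbb E\exp\Big(\sum_r\frac{\mu_ru_r}{4\mu_{\max}}\Big)\le3^{1/(2\mu_{\max})}.$$

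Hence, with probability at least $1-\delta/2$,

$$\bar\xi\le h(\sqrt k+3+4\gamma).\tag{17}$$

*Proof of (11).* The hypothesis forces $p\ge3$, so $n-l\ge2l$. Take $I_r=\{s\ne r:\lambda_{rs}\le2h\}$ and condition on $S_r$. Since $|x_i^\top T_rx_i|\le h$, Lemma 3 and (15) show that each $s\ne r$ lies in $I_r$ with probability at least $1/64$. Apply Lemma 2 within the complement of $S_r$, using $e^{-x}\le1-x/2$ on $[0,1]$:

$$\mathbb E\exp\Big(-\frac{\mu(I_r)}{2\mu_{\max}}\Big)\le\prod_{s\ne r}\Big(1-\frac{\mu_s}{128\mu_{\max}}\Big)^{1/2}\le\exp\Big(-\frac{2^{-9}}{\mu_{\max}}\Big).$$

Thus $\Pr[\mu(I_r)<2^{-9}]\le\exp(-2^{-10}/\mu_{\max})\le\delta/(2p)$. By a union bound, (16) and (17) both hold with probability at least $1-\delta$. Since $\bar\lambda_r\le2h\le2\tau h\sqrt k$, this proves (11).

*Proof of (12).* Take $I_r=\{s:s\ne r\}$ and condition on $S_r$. By (4),

$$\frac{l}{n-l}\sum_{i\notin S_r}(x_i^\top T_rx_i)^2\le2h\operatorname{tr}(T_rKT_r)\le16h\tau^2.$$

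Theorem 1(a) and (15) give $\mathbb Ee^{\theta\lambda_{rs}}\le e^{16\theta^2h\tau^2}$ for $0\le\theta\le1/(2h)$. By Lemma 2,

$$\mathbb E\exp\Big(\frac{\theta}{\mu_{\max}}\sum_{s\ne r}\mu_s\lambda_{rs}\Big)\le\exp\Big(\frac{32\theta^2h\tau^2}{\mu_{\max}}\Big),\qquad0\le\theta\le\frac1{4h}.$$

Optimizing Markov's inequality gives $\bar\lambda_r\lesssim\tau\sqrt{h\gamma}+h\gamma$, except with probability $\delta/(2p)$. By (16) and (17), the error is then at most $\tau+O(h\sqrt k+h\gamma+\sqrt{h\gamma})$ with probability at least $1-\delta$. Finally, $1=\sigma_{k+1}\le nK_{\max}/k$ gives $\sqrt{h\gamma}\le nK_{\max}\sqrt{\gamma/(kl)}$. ■

For uniform weights, (10) holds for every $p\ge2$, and (11) holds once $p$ exceeds an absolute multiple of $\log(2/\delta)$. We have not optimized the constants, which are large. As in Kumar et al. (2012), the benchmark has rank $k$ while the ensemble has rank up to $pk$. In particular, (10) is attained with rank at most $2k$.

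## 4. Lower Bounds

The next theorem shows that the rate in Theorem 7 is optimal, that its conditions on the number of experts are needed, and that it has no spectral analogue. For $*\in\{2,F\}$, write $\mathrm{ex}_*=\|K-\widetilde K^{ens}\|_*-\|K-K_k\|_*$.

**Theorem 8** *Fix $k\le l$, $p$ and the weights. For each statement below and infinitely many $n$, there is an $n\times n$ SPSD matrix with $K_{\max}=1$ for which it holds.*

*(a) $\mathrm{ex}_F\ge0$ always, and $\Pr[\mathrm{ex}_F\ge n\sqrt k/(16l)]\ge1/3$.*

*(b) If $p=1$, then $\mathbb E\,\mathrm{ex}_F\ge n/(378\sqrt l)$.*

*(c) If $k=1$, then $\Pr[\mathrm{ex}_F\ge n/(21\sqrt l)]\ge9^{-p}$.*

*(d) If $k=1$ and $l$ exceeds an absolute constant, then $\mathbb E\,\mathrm{ex}_2\ge n/(60\sqrt{l\log l})$.*

**Proof** All examples are block diagonal with constant blocks. In (b)–(d), the block proportions are fixed and $n\to\infty$. The experts' block counts then converge to independent multinomial vectors, so strict probability bounds for that limit hold for large $n$.

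(a) Take $k$ all-ones blocks of size $n/(2l)$, and zeros elsewhere, so that $\tau=0$. An expert reproduces the blocks it samples and vanishes on the others. It misses a given block with probability at least $1/2$. Let $f_j$ be the total weight of the experts that miss block $j$, and let $\bar f\in[0,1]$ be the average of the $f_j$. The error is $\|f\|\,n/(2l)\ge\bar f\sqrt k\,n/(2l)$. Since $\mathbb E\bar f\ge1/2$, we have $\Pr[\bar f\ge1/4]\ge1/3$.

(b) Choose a rational $\theta$ between $\frac1{21}\sqrt{k/l}$ and $\frac1{20}\sqrt{k/l}$. Take $k$ pairs of all-ones blocks, with sizes $(1\pm\theta)n/(2k)$ in each pair. Call a pair *inverted* if its smaller block receives strictly more samples.

At $\theta=0$, the limiting probability of inversion would be at least $(1-e^{-1})/4$. The divergence of the law of a pair's counts from its law at $\theta=0$ is at most $l\theta^2/k\le1/400$. By Pinsker's inequality, inversion has limiting probability greater than $0.12>1/9$.

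Work in the span of the $2k$ normalized block indicators, where $K$ and $\widehat K$ are diagonal. If $\operatorname{rank}W<k$, complete the expert's projector to a rank-$k$ projector $\widehat P$ in this span, which can only decrease the error. For an inverted pair with larger block $j$ and smaller block $j'$, either $\widehat Q_{jj}=1$ or $\widehat P_{j'j'}=1$. So if $J$ pairs are inverted, then $2\operatorname{tr}(P\widehat Q)=\operatorname{tr}(P\widehat Q)+\operatorname{tr}(Q\widehat P)\ge J$. Since $\mathcal E(\widehat P)$ has rank $k$,

$$\mathrm{ex}_F\ge\frac{\operatorname{tr}\mathcal E(\widehat P)}{\sqrt k}-\tau=\frac{n\theta}{k^{3/2}}\operatorname{tr}(P\widehat Q)\ge\frac{n\theta J}{2k^{3/2}}.$$

Now use $\mathbb EJ\ge k/9$.

(c) Use the same matrix with $k=1$. With probability at least $9^{-p}$, every expert keeps the smaller block, and then $\mathrm{ex}_F=n\theta$.

(d) Let $q=\lceil200\log l\rceil$ and $\theta=\sqrt{q/l}\le1$. Take block $0$ of size $n/2$ with entries $(1+\theta)/q$, and $q$ all-ones blocks of size $n/(2q)$. Then $\sigma_2=n/(2q)$ and $\sigma_1=(1+\theta)\sigma_2$. An expert with counts $N_j$ vanishes on block $0$ unless $(1+\theta)N_0/q\ge\max_{j\ge1}N_j$. This requires either $N_0>(1+\theta)l/2$, or $N_j\le(1+3\theta)l/(2q)$ for all $j\ge1$.

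The first event has probability at most $e^{-q/2}$ by Hoeffding's inequality. In the second, each threshold lies $3/\sqrt2+o(1)$ standard deviations above the mean. By the central limit theorem, each of the $q$ conditions has probability below $0.99$ for large $l$. Multinomial counts satisfy $\Pr[N_j\le t_j\text{ for all }j]\le\prod_j\Pr[N_j\le t_j]$ (Mallows, 1968).

Since $e^{-q/2}+0.99^q<1/l$, each expert vanishes on block $0$ with probability at least $1-1/l$. Every residual $K-\widetilde K_r$ is SPSD, so testing on the leading eigenvector of $K$ gives

$$\mathbb E\|K-\widetilde K^{ens}\|_2\ge(1-1/l)\sigma_1\ge\sigma_2+\frac{n}{4\sqrt{ql}}.\qquad■$$

## 5. Conclusion

The worst-case expected excess Frobenius error is of order $nK_{\max}/\sqrt l$ for the standard rank-$k$ Nyström method, and of order $nK_{\max}\sqrt k/l$ for the average of any $p\ge2$ experts. To attain the faster rate with confidence $1-\delta$ for all $k$ and $l$, order $\log(1/\delta)$ experts are necessary and sufficient as $\delta\to0$. In the spectral norm, fixed convex weights cannot improve the exponent $1/2$. Our analysis does not cover weights fitted on validation columns, such as exponential or ridge weights.

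## References

J.-Y. Audibert. Progressive mixture rules are deviation suboptimal. In *Neural Information Processing Systems*, 2007.

F. Barthe, D. Cordero-Erausquin, M. Ledoux, and B. Maurey. Correlation and Brascamp–Lieb inequalities for Markov semigroups. *International Mathematics Research Notices*, 2011(10):2177–2216, 2011.

R. Bhattacharjee, C. Musco, and D. Rutkowski. Sublinear time eigenvector approximation via column sampling. arXiv:2608.00840, 2026.

E. Carlen, E. H. Lieb, and M. Loss. An inequality of Hadamard type for permanents. *Methods and Applications of Analysis*, 13, 2006.

C. Davis and W. M. Kahan. The rotation of eigenvectors by a perturbation. III. *SIAM Journal on Numerical Analysis*, 7, 1970.

P. Drineas and M. W. Mahoney. On the Nyström method for approximating a Gram matrix for improved kernel-based learning. *Journal of Machine Learning Research*, 6:2153–2175, 2005.

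J. Fan, D. Wang, K. Wang, and Z. Zhu. Distributed estimation of principal eigenspaces. *Annals of Statistics*, 47, 2019.

A. Gittens and M. W. Mahoney. Revisiting the Nyström method for improved large-scale machine learning. *Journal of Machine Learning Research*, 17(117):1–65, 2016.

W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58, 1963.

R. Jin, T. Yang, M. Mahdavi, Y.-F. Li, and Z.-H. Zhou. Improved bounds for the Nyström method with application to kernel classification. *IEEE Transactions on Information Theory*, 59, 2013.

A. Krogh and J. Vedelsby. Neural network ensembles, cross validation, and active learning. In *Neural Information Processing Systems*, 1995.

S. Kumar, M. Mohri, and A. Talwalkar. Sampling methods for the Nyström method. *Journal of Machine Learning Research*, 13:981–1006, 2012.

G. Lecué and S. Mendelson. Aggregation via empirical risk minimization. *Probability Theory and Related Fields*, 145, 2009.

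M. Mahdavi, T. Yang, and R. Jin. An improved bound for the Nyström method for large eigengap. arXiv:1209.0001, 2012.

C. L. Mallows. An inequality involving multinomial probabilities. *Biometrika*, 55, 1968.

C. Musco and C. Musco. Recursive sampling for the Nyström method. In *Neural Information Processing Systems*, 2017.

M. Reiß and M. Wahl. Nonasymptotic upper bounds for the reconstruction error of PCA. *Annals of Statistics*, 48, 2020.

I. Tolstikhin, G. Blanchard, and M. Kloft. Localized complexities for transductive learning. In *Conference on Learning Theory*, 2014.

J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12, 2012.

S. Wang and Z. Zhang. Improving CUR matrix decomposition and the Nyström approximation via adaptive sampling. *Journal of Machine Learning Research*, 14, 2013.

C. K. I. Williams and M. Seeger. Using the Nyström method to speed up kernel machines. In *Neural Information Processing Systems*, 2000.
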